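# Unit Steps in Stochastic Curve Searches: Convergence Rates and the Critical Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic curve search (SCS) tests an arbitrary update on the current mini-batch and, if the test fails, backtracks along a curve tangent to the negative stochastic gradient. Its existing guarantee requires an initial step below 1/2, so it never covers a run in which the proposed update is actually tested. We prove that SCS with the unit step converges at rate $O(1/K)$ on smooth nonconvex problems under strong growth, and linearly under the Polyak-Łojasiewicz (PL) condition for every condition number. The analysis admits arbitrarily large learning rates, unclipped momentum and non-monotone tests. It requires a batch size above an explicit threshold, which is independent of the target accuracy and, for momentum methods, of the dimension. We also show that a threshold is unavoidable and determine its order. The threshold grows linearly with the number of directions among which the update can be selected after seeing the batch. Below it, SCS can diverge almost surely on an interpolating PL problem, even though every stochastic gradient it computes is exact.

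## 1 Introduction

We consider the finite-sum problem of supervised learning,

$$\min_{x\in\mathbb R^n} f(x)=\frac1N\sum_{i=1}^N f_i(x), \tag{1}$$

with smooth, possibly nonconvex terms. Stochastic line searches (Vaswani et al., 2019; Galli et al., 2023) choose the learning rate for this problem by a sufficient decrease test on the sampled loss. They are hard to combine with momentum, which need not give a descent direction for that loss (Lapucci & Pucci, 2025). Building on the deterministic method of Donnini et al. (2025), Anonymous (2026) introduced stochastic curve searches to remove this obstacle. The search follows a parabola that reaches the proposed update at $t=1$.

Proposition 1 of that work gives an $O(1/K)$ rate under an almost sure growth condition, provided that the initial step $t_{\max}$ is small. Its Remarks 3 and 4 leave two questions open. Does the method converge when it starts from $t_{\max}=1$, as it does in practice? Does it have a linear rate under PL and interpolation?

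Results for line searches do not answer these questions. The nonconvex guarantee of Vaswani et al. (2019) caps the initial stepsize. So does the heavy-ball guarantee of Zhang, Shi & Gu (2026), whose test does not involve the momentum term. The PL rate of Galli et al. (2023) needs $L<4\mu$, as pointed out by Anonymous (2026, Appendix D). Lapucci & Pucci (2025) require descent directions and a covariance bound.

The closest result is that of Wang, Shanbhag & Xie (2026). They allow any initial stepsize in a monotone proximal gradient line search, under bounded variance and with a batch size proportional to the iteration budget. They transfer the sampled decrease to $f$ by comparing the accepted point with finitely many points determined before sampling, and by using the smoothness of the sampling error. We use the same transfer idea. In SCS, however, the direction as well as the stepsize may be chosen after seeing the batch, and the update may be much longer than the current gradient.

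In this paper we answer both questions, without changing the curve or the backtracking procedure. The relevant quantity is the dimension $r$ of a subspace, determined before sampling, near which the proposed update lies. Momentum rules have $r=2$, and every rule has $r\le n$. Above an explicit batch size we obtain sublinear and linear rates (Proposition 1), including a linear rate for the max-type non-monotone rule used in the experiments of Anonymous (2026) (Proposition 2). A divergence result (Proposition 3) shows that the dependence of the batch size on $r$ and on the length of the updates is sharp.

Section 2 fixes the setting. Section 3 recalls the method and states the convergence results, Section 4 gives the lower bound, and Section 5 concludes. All proofs are in the appendices.

## 2 Preliminaries

Each $f_i$ is assumed to be $L$-smooth, and $f^\star=\inf f$ is assumed finite. At iteration $k$ we draw a batch $B_k$ of $B$ indices uniformly, either with or without replacement, and independently of the past. We write $\mathbb E_k$ for the expectation given everything that precedes this draw. A quantity is *predictable* if it is determined before the draw. The starting point $x^0$ is fixed, and we set

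$$f_k=\frac1B\sum_{i\in B_k}f_i,\qquad g_k=\nabla f_k(x^k),\qquad \varepsilon_k=g_k-\nabla f(x^k),\qquad G_k=\|\nabla f(x^k)\|.$$

**Definition 1.** *Problem (1) satisfies the growth condition with constants $\rho\ge1$ and $\zeta\ge0$ if $\frac1N\sum_i\|\nabla f_i(x)\|^2\le\rho\|\nabla f(x)\|^2+\zeta^2$ for all $x$. The case $\zeta=0$ is the strong growth condition (SGC).*

For both sampling schemes, this condition gives

$$\mathbb E_k\|\varepsilon_k\|^2\le\frac{(\rho-1)G_k^2+\zeta^2}{B}. \tag{2}$$

**Definition 2.** *The PL condition holds with constant $\mu\in(0,L]$ if $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^\star)$ for all $x$.*

**Definition 3.** *Interpolation with a common optimal value holds if $f_i(x)\ge f^\star$ for all $i$ and $x$.*

Definition 3 covers nonnegative losses that can be driven to zero together. It implies $\|\nabla f_i\|^2\le2L(f_i-f^\star)$. Combined with the PL condition, it therefore gives the SGC with $\rho=L/\mu$, as is well known.

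## 3 Stochastic curve searches with unit steps

Given a proposed update $s_k$ and a scaling $\tau_k>0$, the method of Anonymous (2026) sets $x^{k+1}=\gamma_k(t_k)$, where

$$\gamma_k(t)=x^k-t\tau_kg_k+t^2(s_k+\tau_kg_k). \tag{3}$$

The step $t_k$ is the largest element of $\{\delta^jt_{\max}:j\ge0\}$ such that

$$f_k(\gamma_k(t))\le C_k-\sigma t\tau_k\|g_k\|^2. \tag{4}$$

Here $\sigma,\delta\in(0,1)$ and $t_{\max}\in(0,1]$ are arbitrary, and $C_k\ge f_k(x^k)$ is a reference value. If $g_k=0$ we take $t_k=0$. Both $s_k$ and $\tau_k$ may depend on the whole batch. We abbreviate $P_k=t_k\tau_k\|g_k\|^2$.

### 3.1 Theoretical analysis

The original analysis assumes $\|s_k\|\le c_1\|g_k\|$, which momentum methods in general satisfy only after clipping. We relax this by allowing a memory of past gradients.

**Assumption 1.** *There are $0<\tau_{\min}\le c_1$, $\beta\in[0,1)$ and a predictable sequence $m_k\ge0$ with $m_0=0$ such that, for all $k$,*

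$$\tau_{\min}\le\tau_k\le c_1,\qquad \|s_k\|\le c_1\max\{\|g_k\|,m_k\},\qquad m_{k+1}^2\le\beta m_k^2+(1-\beta)\|g_k\|^2.$$

We call $m_k\equiv0$, $\beta=0$ the *clipped case*. It is exactly Assumption 1 of Anonymous (2026).

**Lemma 1.** *Under Assumption 1 the search terminates, and $P_k\ge\theta(\|g_k\|^2-m_k^2/6)$, where*

$$\theta=\min\left\{t_{\max}\tau_{\min},\ \frac{\delta(1-\sigma)\tau_{\min}^2}{4c_1},\ \frac{\delta(1-\sigma)}{2L}\right\}.$$

The next assumption measures how freely the update can adapt to the batch. It excludes no rule, since it always holds with $r=n$.

**Assumption 2.** *There are predictable subspaces $V_k\subseteq\mathbb R^n$ of dimension at most $r$ such that $\mathbb E_k[\operatorname{dist}(s_k,V_k)^2]\le c_1^2\,\mathbb E_k\|\varepsilon_k\|^2$ for all $k$.*

**Remark 1.** The algorithm does not need to know $m_k$ or $V_k$. Consider the unclipped momentum rules

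$$s_k=-\alpha_k\sum_{j=0}^k\beta^jg_{k-j}\qquad\text{and}\qquad s_k=-\alpha_kg_k+\beta_k(x^k-x^{k-1}),\quad x^{-1}=x^0.$$

Let $\alpha_k\in[0,\bar\alpha]$, $\tau_k\in[\tau_{\min},\bar\alpha]$ and $\beta_k\in[0,\beta]$ depend on the batch in any way, as capped Polyak stepsizes do. Take $c_1=\bar\alpha/(1-\beta)$ and $m_{k+1}=\beta m_k+(1-\beta)\|g_k\|$. Since $\|x^{k+1}-x^k\|\le\max\{\tau_k\|g_k\|,\|s_k\|\}$, induction shows that $\|s_k\|$ and $\|x^{k+1}-x^k\|$ are at most $c_1m_{k+1}$. Hence Assumption 1 holds. Assumption 2 holds with $r=2$, where $V_k$ is spanned by $\nabla f(x^k)$ and the past momentum vector.

Similarly, a rule that combines $-\alpha_kg_k$, where $|\alpha_k|\le c_1$, with $d$ stored vectors has $r\le d+1$. A rule $s_k=\alpha_k\Psi_k(g_k)$, with $\alpha_k\in[0,1]$ and $\Psi_k$ predictable and $c_1$-Lipschitz, has $r=1$.

Some restriction on $C_k$ is needed, because a very large reference value disables the test.

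**Assumption 3.** *There is $\xi\in[0,1)$ such that $C_0=f_0(x^0)$ and, for all $k$,*

$$0\le C_{k+1}-f_{k+1}(x^{k+1})\le\xi\,\big(C_k-f_k(x^{k+1})\big).$$

The monotone rule corresponds to $\xi=0$. With full batches, equality on the right is a constant-weight form of the rule of Zhang & Hager (2004). The max-type rule is treated separately in Section 3.2.

We will use the constants

$$\kappa=\frac{c_1}{\tau_{\min}},\qquad \Lambda=c_1L,\qquad \Gamma=\frac{c_1}{\theta}\ge\kappa,\qquad b=\sigma\frac{1-\xi}{1+\xi},\qquad H=c_1\Big(\frac{32\bar\kappa}{b}+3\Lambda\Big),$$

where $\bar\kappa=\kappa$ in the clipped case and $\bar\kappa=\Gamma$ otherwise. Thus $\Lambda$ compares the longest allowed update with a gradient step of size $1/L$. The main condition on the batch size is

$$B\ \ge\ 2^{16}\Big(\frac{\bar\kappa\Lambda}{b}\Big)^2\Big(r+1+\ln\frac{\Gamma}{\bar\kappa}\Big). \tag{5}$$

To pass from $f_k$ to $f$, we control the sampling error $h_k=f_k-f$ uniformly on a low-dimensional ball. The tool is classical chaining (see Boucheron et al., 2013), which Shashaani, Cartis & Dzahini (2026) use for a related purpose in subspace trust-region methods.

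**Lemma 2.** *Let $a\ge0$ and a subspace $V$ of dimension at most $d$, where $d\ge1$, be predictable. Set $\omega=La/\sqrt B$ and*

$$Z=\sup\{\|\nabla h_k(x^k+y)-\nabla h_k(x^k)\|:\ y\in V,\ \|y\|\le a\}.$$

*Then $\mathbb E_k\big[(Z-(7\sqrt d+u)\omega)_+^2\big]\le2\omega^2e^{-u^2/2}$ for all $u\ge0$.*

The next lemma is the central step. It charges the sampling error at the accepted point to the decrease certified at that same point.

**Lemma 3.** *Let Assumptions 1-2 and condition (5) hold, and let $e_k=h_k(x^k)-h_k(x^{k+1})$. There is a random variable $Y_k\ge0$ such that*

$$|e_k|\le\frac b8\big(P_k+\theta m_k^2\big)+Y_k,\qquad \mathbb E_kY_k\le H\,\mathbb E_k\|\varepsilon_k\|^2+\min\Big\{\frac{b\theta}{48},\frac{2H\Lambda^2}{B}\Big\}\big(G_k^2+m_k^2\big).$$

Lemmas 1-3 are proved in Appendix B. They lead to the main result.

**Proposition 1.** *Let the growth condition and Assumptions 1-3 hold. Take any $\sigma,\delta\in(0,1)$ and any $t_{\max}\in(0,1]$. Suppose that $B$ satisfies (5) and*

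$$B\ge\frac{16H(\rho-1)}{b\theta}. \tag{6}$$

*Then, for every $K\ge1$,*

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(x^k)\|^2\le\frac{4(f(x^0)-f^\star)}{b\theta K}+\frac{4H\zeta^2}{b\theta B}. \tag{7}$$

*Under the SGC the last term vanishes, and $\nabla f(x^k)\to0$ almost surely. If the PL condition holds, then*

$$\mathbb E[f(x^K)-f^\star]\le(1-q)^K(f(x^0)-f^\star)+\frac{H\zeta^2}{qB},\qquad q=\min\Big\{\frac{b\theta\mu}2,\frac{1-\beta}4,\frac{1-\xi}2\Big\}. \tag{8}$$

*Proof.* See Appendix A. □

**Remark 2.** Anonymous (2026, Proposition 1) assumes the clipped case and the almost sure bound $\max\{\tau_k\|g_k\|,\|s_k\|\}\le cG_k$. That result also restricts $\sigma$, and it requires

$$t_{\max}<\frac{c_1+\tau_{\min}-(c/\tau_{\min})^2(c_1-\tau_{\min})}{4c+37c^2L_f},$$

where $L_f$ is the smoothness constant of $f$. Unless $x^0$ is stationary, unbiasedness forces $c\ge\tau_{\min}$, so the right-hand side is at most $1/2$. Proposition 1 removes all four restrictions. In exchange it needs a meaningful reference value and a large enough batch, and Section 4 shows that a batch condition cannot be avoided. For small steps with small batches, the earlier result remains the applicable one.

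**Remark 3.** If $t_{\max}=1$ and $\tau_{\min}^2\ge c_1/L$, then $\theta\ge\delta(1-\sigma)/(4L)$. For fixed $\sigma,\delta,\beta,\xi$, the rates under the SGC then have the same order as those of gradient descent, however large $c_1$ is. Moreover, the proof works one iteration at a time. Under the SGC, any deterministic schedule of batch sizes tending to infinity, sampled with replacement, therefore gives $\sum_k\mathbb E\,G_k^2<\infty$ without knowledge of $L$, $\rho$ or $r$.

### 3.2 The max-type non-monotone rule

The experiments of Anonymous (2026) use a stochastic version of the rule of Grippo et al. (1986). For an integer $M\ge0$, it satisfies

$$f_k(x^k)\le C_k\le\max_{0\le j\le\min\{k,M\}}f_{k-j}(x^{k-j}). \tag{9}$$

This rule compares losses on different batches. We therefore assume a common optimal value, as that work does for non-monotone line searches in its Appendix D.

**Proposition 2.** *Let the PL condition and interpolation with a common optimal value hold, and let $\rho$ be any SGC constant, for instance $L/\mu$. Let Assumptions 1-2 hold in the clipped case, and let $C_k$ satisfy (9). Take any $\sigma,\delta\in(0,1)$ and $t_{\max}\in(0,1]$. Set $b=\sigma$ and*

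$$q_M=\frac{\sigma\theta\mu}{8(1+\Lambda^2)(M+1)}.$$

*If $B$ satisfies (5) and $B\ge\max\{144(\rho-1)/q_M^2,\ 16LH(\rho-1+\Lambda^2)/q_M\}$, then*

$$\mathbb E[f(x^K)-f^\star]\le(1-q_M/2)^K(f(x^0)-f^\star)\qquad\text{for all }K\ge0.$$

*Proof.* See Appendix C. □

Neither linear rate restricts the ratio $L/\mu$.

## 4 The critical batch size

We now show that an update with $r$ degrees of freedom can overfit the test (4). Zhang, Gao, Ye & Udell (2026) observed that same-batch feedback can mislead online scaling methods. Here we determine how large a batch must be to prevent this effect in SCS. Set

$$T=\frac{\kappa\Lambda}{\sigma}=\frac{c_1^2L}{\sigma\tau_{\min}}.$$

**Proposition 3.** *There are absolute constants $c_0>0$ and $\Lambda_0\ge2$ with the following property. Let $L>0$, $0<\tau_{\min}\le c_1$ and $\sigma\in(0,1)$, with $\Lambda\ge\Lambda_0$. Let $r\ge5$ and $1\le B\le c_0rT^2$ be integers. Then there are $L$-smooth functions $f_i$ in dimension $n\le r+\log_2T$, a point $x^0$ and a rule for $s_k$ such that:*

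1. *The PL condition and interpolation with a common optimal value hold. Also $\|\nabla f_i-\nabla f\|\le\|\nabla f\|$ everywhere, so the SGC holds with $\rho=2$.*
2. *With $\tau_k=\tau_{\min}$ and $t_{\max}=1$, Assumptions 1-2 hold in the clipped case, and $g_k=\nabla f(x^k)$ for all $k$.*
3. *The unit step is always accepted, for every choice of $C_k\ge f_k(x^k)$.*
4. *Almost surely $f(x^k)\to\infty$ and $\|\nabla f(x^k)\|\to\infty$. Moreover, $\mathbb E\|\nabla f(x^k)\|^2\ge\|\nabla f(x^0)\|^2>0$ for all $k$.*

*Proof.* See Appendix D. □

The computed gradients are exact, so this failure is not caused by a correlation between stepsize and gradient noise. It arises because the rule selects trial points where the sampled loss underestimates $f$.

**Corollary 1.** *Consider monotone SCS in the clipped case, with $t_{\max}=1$, $\delta=1/2$, $\sigma\le1/2$, $\Lambda\ge\Lambda_0$ and $\kappa\le\Lambda^2$. Let $B^\star$ be the least batch size from which on $\nabla f(x^k)\to0$ almost surely, for all problems satisfying the SGC with $\rho=2$ and all rules satisfying Assumptions 1-2. There is an absolute constant $C$ such that, for $r\ge5$,*

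$$c_0\,r\,T^2\ \le\ B^\star\ \le\ C\,(r+\ln\Lambda)\,T^2.$$

*In a fixed dimension $n\ge2\log_2T+10$, with no restriction on the direction of $s_k$, the corresponding threshold is $\Theta(nT^2)$.*

*Proof.* Here $b=\sigma$ and $\Gamma\le16(\kappa^2+\Lambda)$, so $\Gamma/\kappa\le32\Lambda^2$. The right-hand side of (6) is at most a constant times $(\kappa^2+\Lambda)(\kappa+\Lambda)/\sigma^2\le4T^2$. Propositions 1 and 3 now give the two bounds. For the last claim, use $r=n$ in the upper bound and $r=\lfloor n/2\rfloor$ in the lower bound, adding unused variables if necessary. □

## 5 Conclusions

Stochastic curve searches converge with the unit step, and do so linearly under the PL condition, once the batch is large enough that the proposed update cannot overfit the test. For momentum rules the required size does not depend on the dimension. For unrestricted rules it is proportional to the dimension.

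These are worst-case statements. We have not optimized the numerical constants, and the resulting thresholds far exceed the batch sizes used in the experiments of Anonymous (2026). We do not claim optimality in $\rho$, in the unclipped case, or in Proposition 2. The rule in Proposition 3 is adversarial, so the exact threshold for a specific rule such as heavy ball remains open.

## A Proof of Proposition 1

For each fixed $k$, Assumptions 1 and 3 bound $x^k$, $m_k$ and $C_k$ by deterministic constants. All expectations below are therefore finite.

Set $w_k=C_k-f_k(x^k)\ge0$ and $R_k=C_k-f_k(x^{k+1})$. The test gives $R_k\ge\sigma P_k$, and Assumption 3 gives $w_{k+1}\le\xi R_k$. By the definition of $e_k$,

$$f(x^{k+1})=f(x^k)+w_k-R_k+e_k.$$

Let $\eta=2/(1+\xi)$, so that $\sigma(1-\eta\xi)=b$. Lemma 3 and then Lemma 1 yield

$$\begin{aligned}f(x^{k+1})+\eta w_{k+1}&\le f(x^k)+w_k-bP_k+e_k\\ &\le f(x^k)+w_k-\tfrac78b\theta\|g_k\|^2+\tfrac{13}{48}b\theta m_k^2+Y_k.\end{aligned} \tag{10}$$

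By Lemma 3, (2) and (6),

$$\mathbb E_kY_k\le\frac{b\theta}{12}(G_k^2+m_k^2)+\frac{H\zeta^2}B. \tag{11}$$

Define the nonnegative potential

$$\Phi_k=f(x^k)-f^\star+\eta w_k+\frac{b\theta}{2(1-\beta)}m_k^2,\qquad \Phi_0=f(x^0)-f^\star.$$

By Assumption 1, its last term increases by at most $\frac{b\theta}2(\|g_k\|^2-m_k^2)$ in one iteration. Adding this to (10) and using (11), we obtain

$$\mathbb E_k\Phi_{k+1}\le\Phi_k-(\eta-1)w_k-b\theta\Big(\tfrac38\mathbb E_k\|g_k\|^2-\tfrac1{12}G_k^2+\tfrac7{48}m_k^2\Big)+\frac{H\zeta^2}B.$$

Since $\mathbb E_k\|g_k\|^2\ge G_k^2$, it follows that

$$\mathbb E_k\Phi_{k+1}\le\Phi_k-\frac{b\theta}4G_k^2-\frac{b\theta}8m_k^2-\frac{1-\xi}2\eta w_k+\frac{H\zeta^2}B. \tag{12}$$

Taking expectations and summing gives (7). If $\zeta=0$, the same sum shows $\mathbb E\sum_kG_k^2<\infty$, so $G_k\to0$ almost surely.

Under the PL condition, $\frac{b\theta}4G_k^2\ge\frac{b\theta\mu}2(f(x^k)-f^\star)$. Then (12) gives $\mathbb E_k\Phi_{k+1}\le(1-q)\Phi_k+H\zeta^2/B$, and (8) follows by iteration. □

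## B Proofs of the lemmas

We write $\gamma_k(t)=x^k+tv(t)$, where $v(t)=-(1-t)\tau_kg_k+ts_k$, and set $A_k=\max\{\|g_k\|,m_k\}$. Assumption 1 gives $\|v(t)\|\le c_1A_k$ on $[0,1]$. We drop the index $k$ where no confusion can arise.

**Proof of Lemma 1.** The case $g=0$ is immediate. Otherwise let

$$0<t\le\bar t:=\min\Big\{\frac{(1-\sigma)\tau\|g\|}{4c_1A},\ \frac{1-\sigma}{2L\tau}\Big\}.$$

Then

$$g^\top v(t)\le-\tau\|g\|^2+2tc_1A\|g\|\le-\tfrac{1+\sigma}2\tau\|g\|^2,\qquad \|v(t)\|\le\tau\|g\|+tc_1A\le\tfrac54\tau\|g\|.$$

The descent lemma gives

$$f_k(\gamma_k(t))-f_k(x^k)\le-\tfrac{1+\sigma}2t\tau\|g\|^2+Lt^2\tau^2\|g\|^2\le-\sigma t\tau\|g\|^2.$$

Thus every such $t$ passes the test. Hence $t_k\ge\min\{t_{\max},\delta\bar t\}$, and $P\ge\theta\|g\|^3/A$. This proves the claim if $m\le\|g\|$. If $m>\|g\|$, use the inequality $z^2-z^3/m\le4m^2/27\le m^2/6$, valid for all $z\ge0$. □

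The following version of a comparison due to Hoeffding (1963) reduces sampling without replacement to independent sampling.

**Lemma 4.** *Let $B\le N$, and let $F$ be a convex function of the vector that counts how often each index occurs in the batch. Then $\mathbb EF$ without replacement is at most $\mathbb EF$ with replacement.*

*Proof.* Draw a batch with replacement, and extend its support uniformly at random to a set $S$ of size $B$. By symmetry, $S$ is uniform, and the conditional mean of the count vector given $S$ is the indicator vector of $S$. Apply Jensen's inequality. □

**Proof of Lemma 2.** The variable $Z$ is a supremum of norms of affine functions of the count vector. By Lemma 4, we may assume independent draws. We may also assume $a>0$.

We use the bounded differences inequality (Boucheron et al., 2013). If $X$ is a function of $B$ independent variables, and changing one of them changes $X$ by at most $2\omega'/\sqrt B$, then $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2\omega'^2/2}$ for all $\lambda$. Consequently, $\Pr(X-\mathbb EX>u\omega')\le e^{-u^2/2}$. Also, the maximum of $J$ such centered variables has mean at most $\omega'\sqrt{2\ln J}$.

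For fixed $y,y'$, let $X_{y,y'}=\|\nabla h_k(x^k+y)-\nabla h_k(x^k+y')\|$. This is the norm of a centered average of $B$ independent vectors, each of norm at most $L\|y-y'\|$ before centering. The inequality therefore applies with $\omega'=L\|y-y'\|/\sqrt B$, and a variance computation gives $\mathbb E_kX_{y,y'}\le\omega'$.

Let $D=\{y\in V:\|y\|\le a\}$ and $D_0=\{0\}$. For $j\ge1$, volume comparison gives a $2^{-j}a$-net $D_j\subset D$ with at most $(1+2^{j+1})^d\le2^{(j+2)d}$ points. Link each point of $D_j$ to a nearest point of $D_{j-1}$, at distance at most $2^{1-j}a$. By continuity, $Z$ is at most the sum over $j$ of the largest $X_{y,y'}$ among the links at level $j$. Hence

$$\mathbb E_kZ\le\omega\sum_{j\ge1}2^{1-j}\Big(1+\sqrt{2d(j+2)\ln2}\Big)\le\omega\big(2+4\sqrt{2d\ln2}\big)\le7\omega\sqrt d.$$

Here we used $\sum_j2^{-j}\sqrt{j+2}\le\big(\sum_j2^{-j}(j+2)\big)^{1/2}=2$.

The bounded differences inequality also applies to $Z$ itself, with $\omega'=\omega$. So for $z\ge0$, the event $Z>(7\sqrt d+u+z)\omega$ has conditional probability at most $e^{-u^2/2}e^{-z^2/2}$. Integrating against $2\omega^2z\,dz$ proves the claim. □

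**Proof of Lemma 3.** Put $\bar A=\max\{G,m\}$, $a=c_1\bar A$ and $V=V_k+\operatorname{span}\{\nabla f(x^k)\}$. These are predictable, $\dim V\le r+1$, and $|A-\bar A|\le\|\varepsilon\|$. Let $D$, $Z$ and $\omega=\Lambda\bar A/\sqrt B$ be as in Lemma 2 and its proof.

*Step 1: projection onto $D$.* Write $t=t_k$ and $v=v(t_k)=p+z$, where $p$ is the projection of $v$ onto $D$. Since $0\in D$, both $\|p\|$ and $\|z\|$ are at most $\|v\|$. We have

$$\|v\|\le a+c_1\|\varepsilon\|,\qquad \operatorname{dist}(v,V)\le(1-t)c_1\|\varepsilon\|+t\operatorname{dist}(s_k,V_k).$$

With $\Pi_V$ the orthogonal projection onto $V$, it follows that

$$\|z\|^2=\operatorname{dist}(v,V)^2+(\|\Pi_Vv\|-a)_+^2\le2c_1^2\|\varepsilon\|^2+\operatorname{dist}(s_k,V_k)^2.$$

Assumption 2 then gives $\mathbb E_k\|z\|^2\le3c_1^2\,\mathbb E_k\|\varepsilon\|^2$.

*Step 2: a pathwise bound.* Let $\psi(y)=h_k(x^k+y)-h_k(x^k)-\varepsilon^\top y$. This function is $2L$-smooth, $\psi(0)=0$, and $\|\nabla\psi\|\le Z$ on $D$. Moving from $0$ to $tp\in D$ and then to $tv$, we find

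$$|\psi(tv)|\le tZ\|p\|+tZ\|z\|+Lt^2\|z\|^2.$$

Since $-e_k=t\varepsilon^\top v+\psi(tv)$,

$$|e_k|\le tc_1A(\|\varepsilon\|+2Z)+L\|z\|^2.$$

Set $\lambda=b/(32\bar\kappa)\le1/2$ and $U=(Z-\lambda\bar A)_+$. Then $\|\varepsilon\|+2Z\le2\lambda A+2(\|\varepsilon\|+U)$. Young's inequality gives $2A(\|\varepsilon\|+U)\le2\lambda A^2+(\|\varepsilon\|^2+U^2)/\lambda$. Therefore

$$|e_k|\le4\lambda tc_1A^2+Y_k,\qquad Y_k:=\frac{c_1}\lambda\big(\|\varepsilon\|^2+U^2\big)+L\|z\|^2.$$

If $A=\|g\|$, then $tc_1A^2\le\kappa P\le\bar\kappa P$. Otherwise $m>0$, so $\bar\kappa=\Gamma$ and $tc_1A^2\le\bar\kappa\theta m^2$. Since $4\lambda\bar\kappa=b/8$, the first claim follows.

*Step 3: the mean of $Y_k$.* By Step 1, the terms in $\varepsilon$ and $z$ contribute at most $H\,\mathbb E_k\|\varepsilon\|^2$. Let $u=\sqrt{2\ln(\Gamma/\bar\kappa)}$. Condition (5) and the Cauchy-Schwarz inequality give

$$\lambda\bar A\ge8\omega\sqrt{r+1+\ln(\Gamma/\bar\kappa)}\ge\big(7\sqrt{r+1}+u\big)\omega.$$

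Lemma 2 thus yields $\frac{c_1}\lambda\mathbb E_kU^2\le\frac{2c_1\bar\kappa}{\lambda\Gamma}\omega^2$. Since $\omega\le\lambda\bar A/8$, this is at most $b\theta\bar A^2/1024$. Since $c_1/\lambda\le H$ and $\bar\kappa\le\Gamma$, it is also at most $2H\Lambda^2\bar A^2/B$. Finally, $\bar A^2\le G^2+m^2$. □

## C Linear convergence with the max-type rule

**Proof of Proposition 2.** Subtracting a constant, we assume $f^\star=0$. Write $\Delta_k=f(x^k)$, $F_k=f_k(x^k)\ge0$ and $u_k=F_k-\Delta_k$. Smoothness and nonnegativity give $G_k^2\le2L\Delta_k$ and $\|g_k\|^2\le2LF_k$.

*Step 1: the error in the sampled loss.* Let $y(t)$ solve $y'=-\nabla f(y)$ with $y(0)=x$. The PL condition gives $f(y(t))\to0$. Since $0\le f_i\le Nf$, also $f_i(y(t))\to0$. Hence

$$f_i(x)-f(x)=\int_0^\infty(\nabla f_i-\nabla f)(y(t))^\top\nabla f(y(t))\,dt.$$

By Minkowski's inequality and the SGC, the root mean square of this quantity over $i$ is at most $\sqrt{\rho-1}\int_0^\infty\|\nabla f(y(t))\|^2dt=\sqrt{\rho-1}\,f(x)$. Thus

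$$\mathbb E_k|u_k|\le\sqrt{(\rho-1)/B}\ \Delta_k\le\frac{q_M}{12}\Delta_k. \tag{13}$$

Set $Y_k'=Y_k+\theta\|\varepsilon_k\|^2$. Lemma 3, (2) and $\theta\le H$ give

$$\mathbb E_kY_k'\le\frac{2H(\rho-1+\Lambda^2)}BG_k^2\le\frac{q_M}4\Delta_k. \tag{14}$$

*Step 2: contraction relative to $C_k$.* We have $\Delta_{k+1}=f_k(x^{k+1})-u_k+e_k$. By Lemma 1 and the PL condition,

$$P_k\ge\theta\|g_k\|^2\ge\theta\big(G_k^2/2-\|\varepsilon_k\|^2\big)\ge\theta\big(\mu\Delta_k-\|\varepsilon_k\|^2\big).$$

The test (4) and Lemma 3 therefore give

$$\Delta_{k+1}\le C_k-\frac\sigma2P_k+|u_k|+Y_k\le C_k-\frac{\sigma\theta\mu}2\Delta_k+|u_k|+Y_k'. \tag{15}$$

On the other hand, the descent lemma, Young's inequality and $\|x^{k+1}-x^k\|\le c_1\|g_k\|$ give

$$\Delta_{k+1}\le2\Delta_k+Lc_1^2\|g_k\|^2\le2(1+\Lambda^2)\Delta_k+2\Lambda^2|u_k|. \tag{16}$$

Let $\hat q=(M+1)q_M$. Since $\theta\mu\le1/2$, we have $\hat q\le1/2$ and $2\hat q\Lambda^2\le1$. Add (15) and (16) with weights $1-\hat q$ and $\hat q$. The coefficient of $\Delta_k$ is nonpositive, because $2\hat q(1+\Lambda^2)=\sigma\theta\mu/4$. Hence

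$$\Delta_{k+1}\le(1-\hat q)C_k+2|u_k|+Y_k'. \tag{17}$$

*Step 3: a discounted maximum.* Put $\alpha=1-q_M$ and $W_k=\max_{0\le j\le k}\alpha^jF_{k-j}$. By (9), $C_k\le\alpha^{-M}W_k$. Bernoulli's inequality gives $1-\hat q\le\alpha^{M+1}$. Since $W_{k+1}=\max\{\alpha W_k,F_{k+1}\}$, inequality (17) implies

$$W_{k+1}\le\alpha W_k+2|u_k|+|u_{k+1}|+Y_k'.$$

Now use (13), (14) and $\mathbb E\Delta_k=\mathbb EF_k\le\mathbb EW_k$ to obtain

$$\Big(1-\frac{q_M}{12}\Big)\mathbb EW_{k+1}\le\Big(1-\frac{7q_M}{12}\Big)\mathbb EW_k.$$

Thus $\mathbb EW_{k+1}\le(1-q_M/2)\mathbb EW_k$. The claim follows from $\mathbb EW_0=\Delta_0$. □

## D Divergence below the threshold

**Proof of Proposition 3.** We construct a family of points at which all the gradients $\nabla f_i$ agree, while the values $f_i$ differ. The rule moves to a point favored by the current batch, and uses the apparent gain to climb in $f$.

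Multiplying every $f_i$ by a positive constant, and dividing $c_1$ and $\tau_{\min}$ by it, changes neither the iterates nor $\kappa$ and $\Lambda$. It is therefore enough to treat $L=L_0$, where $L_0\ge1$ is an absolute constant fixed in Step 2.

*Step 1: the points.* Let $\nu=r-4$. An integer $Q\ge2$ and a number $\eta\in(0,1)$ will be chosen in Step 3. By volume comparison, the unit ball of $\mathbb R^d$ contains $2^d$ points at mutual distance at least $1/2$. Choose such points $y_j\in\mathbb R^\nu$, indexed by $j\in\{\pm1\}^\nu$, and $z_0,\dots,z_{Q-1}\in\mathbb R^{\lceil\log_2Q\rceil}$. In dimension $n=1+\nu+\lceil\log_2Q\rceil$, define

$$p(\ell,j)=2^{\ell/Q}\,(1,\ y_j,\ z_{\ell\bmod Q}),\qquad \ell\in\mathbb Z,\quad j\in\{\pm1\}^\nu.$$

Write $p_1$ for the first coordinate of such a point $p$, so that $\|p\|\le\sqrt3p_1$. Let $D_p$ be the closed ball of radius $p_1/20$ about $p$.

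These balls are disjoint. Indeed, $x\in D_p$ implies $x_1/p_1\in[0.95,1.05]$ and $\|x/x_1-p/p_1\|\le(1+\sqrt3)/19<1/4$. Two intersecting balls thus have the same $j$ and the same $\ell\bmod Q$. The ratio of the first coordinates of their centers is at most $21/19<2$, so they also have the same $\ell$. Moreover, a compact set avoiding the origin meets only finitely many balls.

*Step 2: the functions.* Fix a smooth nonincreasing function $\chi$ on $[0,\infty)$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Set

$$\varphi(x)=x_1-(1-\eta)\sum_p(x_1-p_1)\,\chi\Big(\frac{40\|x-p\|}{p_1}\Big),\qquad \psi_p(x)=p_1^2\,\chi\Big(\frac{20\|x-p\|}{p_1}\Big).$$

On $D_p$, the value $\varphi(x)$ lies between $x_1$ and $p_1$. By scaling, the quantities $\|\nabla\varphi\|$, $p_1\|\nabla^2\varphi\|$, $\|\nabla\psi_p\|/p_1$ and $\|\nabla^2\psi_p\|$ are bounded there by an absolute constant. Fix an absolute constant $\alpha\in(0,1/4]$ with $\alpha\|\nabla\psi_p\|\le p_1/2$.

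Let $N=2\nu B$, and let $v_1,\dots,v_N$ list each of the $2\nu$ signed coordinate vectors of $\mathbb R^\nu$ exactly $B$ times. Define

$$f_i=\frac12\varphi^2-\alpha\sum_{\ell,j}(v_i^\top j)\,\psi_{p(\ell,j)}.$$

The $v_i$ sum to zero, so $f=\varphi^2/2$. Note that $|v_i^\top j|=1$. We now verify smoothness and item 1.

- *Smoothness.* Outside the balls, $f_i=x_1^2/2$. The bounds above show that $\|\nabla^2f_i\|\le L_0$ away from the origin, for an absolute constant $L_0\ge1$. At the origin, $f_i(x)=O(\|x\|^2)$ and $\nabla f_i(x)=O(\|x\|)$. Thus $f_i$ is $L_0$-smooth on $\mathbb R^n$.
- *Interpolation.* On $D_p$ we have $f_i\ge(0.95^2/2-1/4)p_1^2>0$. Hence each $f_i$ is nonnegative and vanishes exactly on $\{x_1=0\}$.
- *PL.* Since $\chi\le1$ and $\chi'\le0$, we have $\partial_1\varphi\ge\eta$ away from the origin. Hence $\|\nabla f\|^2\ge2\eta^2f$ everywhere.
- *Growth.* Wherever $\nabla\psi_p\ne0$, we have $\|x-p\|>p_1/40$, so $\varphi=x_1$ near $x$. There $\|\nabla f_i-\nabla f\|\le p_1/2\le x_1=\|\nabla f\|$. Elsewhere $\nabla f_i=\nabla f$.

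Let $\bar v$ be the mean of the $v_i$ over the current batch. At $p=p(\ell,j)$ we have

$$\nabla f_k(p)=\nabla f(p)=(\eta p_1,0,\dots,0),\qquad f(p)=\tfrac12p_1^2,\qquad f_k(p)=\big(\tfrac12-\alpha\bar v^\top j\big)p_1^2. \tag{18}$$

*Step 3: the rule.* Set

$$\eta=\frac6{c_1}=\frac{6L_0}\Lambda,\qquad Q=\Big\lfloor\frac T{216L_0}\Big\rfloor,\qquad J=1200,\qquad u=\min\{1,\sqrt{\nu/B}\}.$$

We have $T\ge\Lambda\ge\Lambda_0$ and $\nu\ge r/5$, so $uT\ge\min\{\Lambda_0,(5c_0)^{-1/2}\}$. For $\Lambda_0$ large enough and $c_0$ small enough, both absolute, it follows that

$$\eta<1,\qquad \alpha uQ\ge24J.$$

In particular, $Q\ge J$. Also $Q\le T$, so $n\le r+\log_2T$.

Start at any point $p(0,j)$. At $x^k=p=p(\ell,j)$, let $j'$ be a sign vector with $\bar v^\top j'=\|\bar v\|_1$. Define

$$X=\|\bar v\|_1-\bar v^\top j\ge0,\qquad \ell'=\begin{cases}\ell+J&\text{if }X\ge u/12,\\ \ell-1&\text{otherwise,}\end{cases}\qquad s_k=p(\ell',j')-p(\ell,j).$$

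Then $\|s_k\|\le3\sqrt3p_1\le6p_1=c_1\|g_k\|$. Moreover, $s_k$ lies in the span of the first $1+\nu$ coordinate vectors and the three vectors $(0,0,z_{l\bmod Q})$, $l\in\{\ell-1,\ell,\ell+J\}$. This subspace is predictable and has dimension at most $r$.

*Step 4: the unit step is accepted.* The decrease required by the monotone test at $t=1$ is

$$\sigma\tau_{\min}\eta^2p_1^2=\frac{36L_0}Tp_1^2\le\frac{p_1^2}{6Q}.$$

Put $h=\frac12-\alpha\|\bar v\|_1\in[\frac14,\frac12]$. By (18),

$$\frac{f_k(x^k)-f_k(x^k+s_k)}{p_1^2}=\alpha X+h\big(1-4^{(\ell'-\ell)/Q}\big).$$

For $z\in[0,1]$, convexity gives $1-4^{-z}\ge3z/4$ and $4^z-1\le3z$. If $\ell'=\ell-1$, the right-hand side is therefore at least $3/(16Q)$. If $\ell'=\ell+J$, it is at least $\alpha u/12-3J/(2Q)\ge J/(2Q)$. Both values exceed $1/(6Q)$.

By induction, every iterate has the form $p(\ell_k,j_k)$, and items 2 and 3 hold.

*Step 5: the iterates climb.* Let $\lambda=B/\nu$, and let $S$ be any coordinate of $B\bar v$. With replacement, $\mathbb ES^2=\lambda$ and $\mathbb ES^4\le\lambda+3\lambda^2$. Without replacement, $\mathbb ES^2=\lambda\frac{N-B}{N-1}\in[\lambda/2,\lambda]$, and the fourth moment bound persists by Lemma 4.

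Hölder's inequality gives $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}$. Since $\mathbb E\bar v=0$,

$$\mathbb E_kX=\mathbb E\|\bar v\|_1=\frac{\mathbb E|S|}\lambda\ge\frac1{\sqrt{8(1+3\lambda)}}\ge\frac u6.$$

Also $X\le2\|\bar v\|_1$, so

$$\mathbb E_kX^2\le4\min\{1,\nu\,\mathbb E\|\bar v\|^2\}\le4u^2.$$

The Paley-Zygmund inequality states that $\Pr(X\ge\frac12\mathbb EX)\ge(\mathbb EX)^2/(4\mathbb EX^2)$ for $X\ge0$. Hence $X\ge u/12$ with conditional probability at least $1/576$, and

$$\mathbb E_k[\ell_{k+1}-\ell_k]\ge\frac{J+1}{576}-1\ge1.$$

The increments are bounded, so the strong law for martingale differences gives $\liminf_k\ell_k/k\ge1$ almost surely. By (18),

$$f(x^k)=\tfrac12\,4^{\ell_k/Q}\qquad\text{and}\qquad\|\nabla f(x^k)\|^2=\eta^2\,4^{\ell_k/Q},$$

and both tend to infinity almost surely. Finally, Jensen's inequality gives $\mathbb E\|\nabla f(x^k)\|^2\ge\eta^24^{k/Q}\ge\|\nabla f(x^0)\|^2$. This proves item 4. □
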